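# Cross-Validating Cross-Validation: Leave-One-Out Iterated √n Times Is BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

When cross-validation (CV) chooses among model selection procedures, the outcome is another model selection procedure, which can be cross-validated in turn. We ask where this regress leads. Let leave-one-out (LOO) CV choose between two nested linear models, then let LOO choose between the resulting procedure and the smaller model, and repeat the second step $k$ times. With probability tending to one, the larger model survives exactly when ordinary LOO prefers it after every deletion of at most $k$ observations. We prove this for one added regressor under general heteroscedastic errors, and for a balanced group of regressors under normal errors. In the latter case the procedure agrees, uniformly in the coefficients, with the information criterion having penalty $(\sqrt2+k\sqrt{\log n/n})^2$. It is AIC at every fixed depth and BIC at depth $(1+o(1))\sqrt n$. Thus CV alone can be consistent although every fit uses all but a vanishing fraction of the data.

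**Key words:** Cross-validation, cross-validation paradox, nested cross-validation, information criterion, selection consistency, influential observations

## 1 Introduction

A rule for choosing a model is itself something that has to be chosen. Zhang and Yang (2015) proposed making this second choice by CV. They showed that CV between AIC and BIC can adapt to both parametric and nonparametric truths, and argued that CV applied directly to the models cannot. Their construction returns an object of the same kind as its inputs, so it can be applied again. If a second level of CV achieves something new, what do a third, a fourth and a $k$-th level achieve?

For the first two levels, the known answers are governed by the training size $n_t$ and the validation size $n_v$. LOO behaves like AIC (Stone, 1977). Among nested linear models, CV at a fixed splitting ratio overfits with nonvanishing probability (Zhang, 1993), and consistency calls for $n_t/n\to0$ (Shao, 1993, 1997). For comparing procedures that converge at the parametric rate, Yang (2007) and Zhang and Yang (2015) likewise take $n_t=o(n_v)$. Lei (2020) obtains consistency at conventional ratios by adding a significance test to the comparison of validation errors. Reviews are given by Arlot and Celisse (2010) and Ding, Tarokh and Yang (2018). Running one CV inside another goes back to Stone (1974), but we know of no result on a growing number of levels.

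In this paper we show that depth can take over the role of the splitting ratio. We use LOO at every level, each time comparing the current procedure with the smaller of two nested models. Although no penalty or significance level is supplied, the procedures obtained run through the information criteria from AIC to BIC and beyond.

The reason is an exact identity. Each level averages prediction errors, yet $k$ levels together compute a worst case over all deletions of $k$ observations. The smallest number of observations that can overturn a conclusion is a familiar quantity. Versions of it appear as test resistance (Ylvisaker, 1977), as distance to instability (Thakurta and Smith, 2013), and in the robustness check of Broderick, Giordano and Meager (2020), who approximate it by sorting influence scores. It is also known that LOO reacts strongly to unstable selection (Breiman, 1996). Our contribution is to show that iterated CV computes this quantity, and to find the penalty that results.

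Section 2 defines the iteration and Section 3 states the identity. Section 4 derives the implied penalty and gives applications. Section 5 contains concluding remarks, and the proofs are in the Appendix.

## 2 Cross-validation applied to its own output

We observe $n$ independent copies of $(X,Y)$, where $X=(V,Z)\in\mathbb R^p\times\mathbb R^d$ and

$$Y=\alpha\cdot V+\beta\cdot Z+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}$$

The dimensions $p\ge0$, $d\ge1$ and the law of $(X,\varepsilon)$ are fixed. The coefficients may depend on $n$. Model $M_0$ regresses $Y$ on $V$ and model $M_1$ regresses $Y$ on $X$, both by least squares (with minimum-norm solutions if needed). We assume that $EXX^T$ is nonsingular. After a linear change of regressors that preserves both models, we may take $EXX^T=I$. Put

$$s_i=Z_i\varepsilon_i,\qquad \nu=E|s_1|^2,\qquad H_n=1+\max_{i\le n}|X_i|.$$

For $D\subset N=\{1,\dots,n\}$ and $i\in D$, let $e_{m,i}(D)$ be the error in predicting $Y_i$ by $M_m$ fitted on $D\setminus i$. The gain from the larger model at $i$, and its total, are

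$$g_i(D)=e_{0,i}(D)^2-e_{1,i}(D)^2,\qquad G(D)=\sum_{i\in D}g_i(D).$$

A selection procedure $\delta$ assigns to each $D$ the index $\delta(D)\in\{0,1\}$ of a model. Ordinary LOO is

$$\delta_0(D)=I_{\{G(D)>0\}}.$$

When a procedure $\delta$ is cross-validated, its selection is redone on each training set. The LOO error of $M_0$ therefore exceeds that of $\delta$ by $\sum_{i\in D}\delta(D\setminus i)g_i(D)$. Let $\delta_k$ use LOO to choose between $\delta_{k-1}$ and $M_0$, with ties going to $M_0$, and then apply the winner to $D$:

$$\delta_k(D)=\delta_{k-1}(D)\,I_{\left\{\sum_{i\in D}\delta_{k-1}(D\setminus i)\,g_i(D)>0\right\}},\qquad k\ge1. \tag{2}$$

Thus $\delta_1$ is a second-level CV between a fixed model and a selection procedure, the kind of comparison in Section 4.3.2 of Zhang and Yang (2015). Every fit entering $\delta_k(N)$ uses at least $n-k-1$ observations.

**DEFINITION 1** *A set $K\subset D$ overturns $D$ if $G(D\setminus K)\le0$. The fragility index $f(D)$ is the smallest size of such a set.*

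In particular, $f(D)=0$ when LOO selects $M_0$ on $D$.

## 3 What the higher levels select

### 3.1 A general theorem

Let $k_n\ge1$ be the largest depth considered. We assume one of the following.

- **Condition 1 (one added regressor).** We have $d=1$, all moments of $X$ and $\varepsilon$ are finite, and $k_n\le n^{1-a}$ for some $a>0$. The $k_n$-th largest of the $s_i$ and the $k_n$-th largest of the $-s_i$, each divided by $H_n$, tend to infinity in probability.

- **Condition 2 (a balanced group).** The vector $X$ is bounded, $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, $|Z|^2=d$, and $Z\varepsilon$ is spherically symmetric. Also $k_n=O(\sqrt n)$.

The last requirement of Condition 1 holds whenever $X$ is bounded and $Z\varepsilon$ is unbounded in both directions. It also holds when $X$ and $\varepsilon$ are independent and normal. Condition 2 covers testing a normal mean, adding a balanced treatment indicator, and adding the sine and cosine of a new frequency to a trigonometric series under a uniform design.

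**THEOREM 1** *Under Condition 1 or 2 there are events $\Omega_n$, not depending on $(\alpha,\beta)$, with $P(\Omega_n)\to1$, on which*

$$\delta_k(N)=I_{\{f(N)>k\}}\qquad\text{for all }0\le k\le k_n.$$

**Remarks:**

1. The identity has no error term. It holds simultaneously for all coefficient values, however close the data are to a selection boundary.

2. One direction is immediate: a choice that no deletion can change is confirmed at every level. The converse says that a single overturning set among the $\binom nk$ possibilities suffices, despite the averaging in (2). The inner procedure drops $Z$ precisely when the held-out point belongs to a smallest overturning set. These points account for the entire advantage of $M_1$.

### 3.2 When the larger model stays on the list

One might instead keep both models, and all earlier procedures, as candidates at every level. The regress then stops immediately.

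**THEOREM 2** *Under Condition 1 or 2, on $\Omega_n$, every $D$ with $|D|>n-k_n$ satisfies*

$$\sum_{i\in D}\delta_0(D\setminus i)\,g_i(D)\le\max\{0,G(D)\}.$$

*That is, the LOO error of $\delta_0$ is never below that of the better model. If both models remain candidates and ties go first to $M_0$ and then to $M_1$, all levels up to $k_n$ return $\delta_0(N)$.*

## 4 From AIC to BIC by depth

### 4.1 The implied penalty

Let $\widehat\beta$ be the full-sample estimate under $M_1$. The information criterion with penalty $\lambda$ selects $M_1$ when

$$RSS_0-RSS_1>\lambda d\sigma^2. \tag{3}$$

AIC has $\lambda=2$ and BIC has $\lambda=\log n$.

**THEOREM 3** *Let $k=k_n=O(\sqrt n)$.*

*i. Under Condition 1, let $T_k$ be the sum of the $k$ largest values of $\operatorname{sign}(\widehat\beta)s_i$. For every $\epsilon>0$, with probability tending to one uniformly in $(\alpha,\beta)$, the procedure $\delta_k$ selects $M_1$ if*

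$$\sqrt n|\widehat\beta|-\sqrt{2\nu}-T_k/\sqrt n$$

*exceeds $\epsilon$, and selects $M_0$ if it is below $-\epsilon$.*

*ii. Under Condition 2, suppose that*

$$\sqrt{\lambda_n}=\sqrt2+k\sqrt{\frac{\log n}{n}}+o(1).$$

*Then the probability that $\delta_k$ and criterion (3) with penalty $\lambda_n$ disagree tends to zero, uniformly in $(\alpha,\beta)$.*

**COROLLARY 4.1** *Under Condition 2, with agreement understood in this uniform sense:*

*i. $\delta_{k_n}$ agrees with AIC if $k_n=o(\sqrt{n/\log n})$;*

*ii. $\delta_{k_n}$ is selection consistent for every fixed $(\alpha,\beta)$ if and only if $k_n\sqrt{\log n/n}\to\infty$;*

*iii. $\delta_{k_n}$ agrees with BIC if $k_n=\lfloor\sqrt n-\sqrt{2n/\log n}\rfloor$.*

**Remarks:**

1. Any two consistent procedures eventually agree at a fixed parameter. Part iii is stronger, since it includes the coefficients of order $\sqrt{\log n/n}$ at which BIC's decision remains random.

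2. In general the penalty reflects the tail of $Z\varepsilon$. Take $d=1$ and $k\sim\sqrt n$ in Theorem 3(i). With bounded regressors and independent normal errors, the penalty is asymptotic to $(\operatorname{ess\,sup}Z^2)\log n$. With $|Z|=1$ and Laplace errors, it is asymptotic to $(\log n)^2/8$.

### 4.2 Applications

#### 4.2.1 Variable selection under heteroscedasticity

Consider a linear regression with a fixed number of regressors and fixed coefficients. For each regressor, run (2) with the full model as $M_1$ and the model omitting that regressor as $M_0$. Retain the regressors for which $\delta_k(N)=1$.

**COROLLARY 4.2** *Suppose that $X$ is bounded, $\varepsilon$ has all moments, and the conditional law of $\varepsilon$ given $X$ is almost surely unbounded in both directions. With $k=\lceil\sqrt n\rceil$, the retained regressors are exactly those with nonzero coefficients, with probability tending to one.*

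#### 4.2.2 BIC as the competing procedure

Assume Condition 2 and $\sqrt{n/\log n}\ll k\ll\sqrt n$, and let BIC replace $M_0$ as the competitor at every level after $\delta_0$. If $\beta=0$, Lemmas 1 and 2 below give $RSS_0-RSS_1=o_p(\log n)$ uniformly over the subsamples involved. BIC then chooses $M_0$ on all of them, so the recursion is still (2). If $\beta\ne0$ is fixed, both competitors choose $M_1$ throughout.

Iterated LOO between the AIC-like rule $\delta_0$ and BIC is therefore consistent. For two models, this reaches the parametric goal of Zhang and Yang (2015, Theorem 1) with $n_t/n\to1$ in place of $n_t/n\to0$.

## 5 Concluding remarks

### 5.1 Is this delete-$k$ CV in disguise?

The smallest training sets of $\delta_k$ are those of delete-$(k+1)$ CV, which still behaves like AIC when $k=o(n)$ (Shao, 1997). The difference lies in which subsamples matter. Deleting $k$ random points moves the score $\sum_i s_i$ by order $\sqrt k$, so it takes a fixed fraction of the data to move it by one standard deviation. Deleting the $k$ most favorable points moves it by $T_k$, and under normal errors about $\sqrt{n/\log n}$ points suffice. Iteration replaces the random deletion by the worst one.

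### 5.2 Summary and discussion

The need for a dominant validation sample is a property of shallow CV. A bounded number of LOO levels changes nothing in the limit, but about $\sqrt n$ levels turn AIC into BIC. The usual price of consistency, a loss of minimax-rate optimality (Yang, 2005), still applies. Direct evaluation of (2) is infeasible at such depths, and Theorem 3 describes what it would return.

Our results compare two models at a time, and for $d>1$ they use spherical symmetry. We have not determined what happens for an arbitrary group of regressors, or when the bottom level searches a longer list. The results are asymptotic, and the remainder in Theorem 3(ii) may decay slowly.

## Appendix: Proofs

Fix $a\in(0,1/2]$ with $k_n\le n^{1-a}$ for large $n$, taking $a=2/5$ when $k_n=O(\sqrt n)$. Put $\eta=n^{-a/2}$.

All statements hold for large $n$ on events $\Omega_n$ that depend only on $(X_i,\varepsilon_i)_{i\le n}$ and have probability tending to one. Remainders are uniform over indices, coefficients in the stated range, and sets $D$ with $|D|\ge n-k_n-1$. We write $\tilde O(x)$ for a quantity bounded by $xn^{o(1)}$. Let $\widehat\beta_D$ be the estimate from $D$, and put $S_D=n\widehat\beta_D$.

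**LEMMA 1** *If $|\beta|>\eta$, then $G(D)>0$ for all such $D$. If $|\beta|\le\eta$, then for distinct $i,j\in D$,*

$$G(D)+2\nu=(1+\tilde O(\eta))\,|S_D|^2/n+\tilde O(\eta), \tag{4}$$

$$S_D-S_{D\setminus i}=s_i+\tilde O(\eta), \tag{5}$$

$$n\,g_i(D)=2S_D\cdot s_i+\tilde O(\eta|S_D|+1), \tag{6}$$

$$n\{g_j(D)-g_j(D\setminus i)\}=2s_i\cdot s_j+\tilde O(\eta), \tag{7}$$

$$n\{G(D)-G(D\setminus j)\}=n\,g_j(D)-|s_j|^2+O(H_n^2). \tag{8}$$

**Proof.** Since all moments are finite, $\max_i(|X_i|+|\varepsilon_i|)=\tilde O(1)$. For any fixed polynomial $\phi$, Chebyshev's inequality for the full sample and a bound on the omitted terms give

$$n^{-1}\sum_{i\in D}\phi(X_i,\varepsilon_i)=E\phi+\tilde O(n^{-a}). \tag{9}$$

This remains true after two further deletions.

Let $x_i$ stand for $V_i$ under $M_0$ and for $X_i$ under $M_1$. For either model write $A_D=\sum_Dx_ix_i^T$ and $h_{ij}=x_i^TA_D^{-1}x_j$. Let $r_i$ be the residuals, so that $e_i=r_i/(1-h_{ii})$. With $w(h)=(1-h)^{-2}-1$,

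$$\sum_De_i^2=RSS(D)+B(D),\qquad B(D)=\sum_Dr_i^2w(h_{ii})\ge0.$$

By (9),

$$nA_D^{-1}=I+\tilde O(\eta),\qquad nh_{ij}=x_i\cdot x_j+\tilde O(\eta),\qquad nw(h_{ii})=2|x_i|^2+\tilde O(\eta).$$

Also $\widehat\beta_D=\beta+\tilde O(n^{-a})$ and $RSS_0-RSS_1=n|\widehat\beta_D|^2(1+\tilde O(\eta))$. Under $M_1$, the quantity $B(D)$ is $O(1)$ and does not depend on $\beta$. Hence $|\beta|>\eta$ implies $G(D)\ge n\eta^2/2-O(1)>0$.

Now let $|\beta|\le\eta$. In both models, $r_i$ and $e_i$ equal $\varepsilon_i+\tilde O(\eta)$. Thus $B(D)=2E|x|^2\varepsilon^2+\tilde O(\eta)$, which gives (4).

We use the standard deletion formulas (Cook and Weisberg, 1982). Deleting $i$ lowers the coefficient vector by $A_D^{-1}x_ie_i$, which gives (5). Next,

$$e_{0,i}-e_{1,i}=\widehat\beta_{D\setminus i}\cdot(Z_i-\Gamma V_i),$$

where $\Gamma=\tilde O(\eta)$ is the coefficient matrix in the regression of $Z$ on $V$ over $D\setminus i$. Multiplying by $e_{0,i}+e_{1,i}$ and using (5) gives (6). In each model,

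$$e_j(D\setminus i)-e_j(D)=x_j^TA_{D\setminus j}^{-1}x_i\,e_i(D\setminus j)=\{(x_i\cdot x_j)\varepsilon_i+\tilde O(\eta)\}/n.$$

Taking differences of squares and subtracting across the two models gives (7).

For (8), deleting $j$ lowers $RSS$ by $(1-h_{jj})e_j^2$. It changes the other residuals and leverages to

$$r_i'=r_i+h_{ij}e_j,\qquad h_{ii}'=h_{ii}+h_{ij}^2/(1-h_{jj}).$$

Hence

$$B(D)-B(D\setminus j)=r_j^2w(h_{jj})-\sum_{i\ne j}w(h_{ii})(r_i'^2-r_i^2)-\sum_{i\ne j}r_i'^2\{w(h_{ii}')-w(h_{ii})\}.$$

The first term is $\{2|x_j|^2\varepsilon_j^2+\tilde O(\eta)\}/n$. The first sum is

$$\frac{4e_j}{n^2}\,x_j\cdot\sum_{i\ne j}|x_i|^2x_i\varepsilon_i+\tilde O(\eta/n)=\tilde O(\eta/n),$$

by (9) and $E(\varepsilon\mid X)=0$. The second sum lies between $0$ and $3\sum_ir_i'^2h_{ij}^2=O(H_n^2/n)$. The total LOO error therefore falls by

$$e_j^2+\{|x_j|^2\varepsilon_j^2+O(H_n^2)\}/n.$$

Subtracting across the models gives (8). ∎

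We record two consequences for $|\beta|\le\eta$. First, delete the points of a set $K$ of size $k$ one at a time. Summing (8), and using (7) to express all gains at $D$, yields

$$\sum_{i\in K}g_i(D)=G(D)-G(D\setminus K)+\frac1n\Big\{\Big|\sum_{i\in K}s_i\Big|^2+O(kH_n^2)+o(k^2)\Big\}. \tag{10}$$

Second, either condition implies $\nu>0$. When $G(D)>-\nu$, define the direction and the margin

$$u_D=S_D/|S_D|,\qquad W(D)=\sqrt{n\{G(D)+2\nu\}}-\sqrt{2\nu n}.$$

The margin has the sign of $G(D)$. Suppose that $G(D)>0$ or $G(D\setminus i)>0$. By (4) and (5), both margins are then defined, $|S_D|\ge\sqrt{\nu n}$, and the first square root in each margin is $|S_D|(1+\tilde O(\eta))$. Relations (5), (6) and (8) now show that

$$W(D)-W(D\setminus i),\quad |S_D|-|S_{D\setminus i}|,\quad \frac{n\,g_i(D)}{2|S_D|}\quad\text{all equal }u_D\cdot s_i+o(1). \tag{11}$$

**LEMMA 2** *(a) Under either condition there are a constant $c_0>0$ and numbers $b_n$ with $b_n/H_n\to\infty$ such that, for every unit vector $u$, at least $k_n$ indices satisfy $u\cdot s_i\ge b_n$ and at least $c_0n$ satisfy $u\cdot s_i\ge2$.*

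*(b) Under Condition 2, put $q=\sigma\sqrt{d\log n}$. We may take $b_n=q-o(1)$. Moreover,*

$$\max_i|s_i|\le2q,\qquad \sum_i(|s_i|-q)_+=o(\sqrt n),$$

*and the number of $s_i$ in any ball differs from its expectation by at most $n^{2/3}$.*

**Proof.** Under Condition 1, $s_1$ is unbounded in both directions, and (a) follows from the condition and the law of large numbers.

Under Condition 2, $|s_1|=\sqrt d\,|\varepsilon_1|$ and the direction of $s_1$ is uniform and independent of its length. Normal tail bounds give the bound on the maximum, and $E\sum_i(|s_i|-q)_+=O(\sqrt n/\log n)$. Balls form a VC class, so the deviations of their counts are uniformly $O_p(\sqrt n)$ (van der Vaart and Wellner, 1996). The unit ball centered at $3u$ supplies the $c_0n$ indices.

Finally, take a $(1/\log n)$-net of the unit sphere, of size $O((\log n)^{d-1})$. For a given net point, consider the event that $s_1/|s_1|$ is within $1/\log n$ of it and that

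$$|s_1|\ge\sigma\sqrt d\,\{\sqrt{\log n}-(\log n)^{-1/4}\}.$$

Its probability is at least a constant times $n^{-1/2}(\log n)^{-d}\exp\{(\log n)^{1/4}\}$. The expected count is thus of larger order than $\sqrt n$. By Chebyshev's inequality and a union bound, every net point has at least $k_n$ such observations. They satisfy $u\cdot s_i\ge q-o(1)$ for each unit $u$ within $1/\log n$ of that net point. ∎

By Lemma 2(a) and (11), if $G(D)>0$ and $|D|>n-k_n$, some deletion lowers $W$ by at least $b_n-o(1)$. We call it a *greedy deletion*.

**LEMMA 3** *Suppose that $f(D)=k\ge1$ and $|D|-k\ge n-k_n$. Let $R$ be the union of all overturning sets of size $k$. Then $\sum_{i\in R}g_i(D)\ge G(D)$.*

**Proof.** Lemma 1 forces $|\beta|\le\eta$. Deleting fewer than $k$ points leaves $G$ positive, so (11) applies along every sequence of at most $k$ deletions.

*Step 1: one overturning set accounts for $G(D)$.* Making $k-1$ greedy deletions gives

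$$W(D)\ge(k-1)(b_n-o(1)). \tag{12}$$

For any overturning set $K$ of size $k$, (11) and (5) give

$$W(D)\le W(D)-W(D\setminus K)\le\Big|\sum_Ks_i\Big|+o(k).$$

Thus $|\sum_Ks_i|\ge kb_n/4$ if $k\ge2$, or if $k=1$ and $W(D)\ge b_n/2$. In the remaining case a greedy deletion overturns $D$, and we take that point as $K$, obtaining the same bound.

Since $b_n/H_n\to\infty$, the expression in braces in (10) is positive. Therefore

$$\sum_{i\in K}g_i(D)\ge G(D)-G(D\setminus K)\ge G(D).$$

It remains to show that $\sum_{R\setminus K}g_i(D)\ge0$.

*Step 2: the direction is preserved.* For each $i\in R$ choose an overturning set $K_i\ni i$ of size $k$. Put

$$D_i=D\setminus(K_i\setminus i),\qquad u_i=u_{D_i},\qquad t_i=W(D_i)>0.$$

Since $W(D_i\setminus i)\le0$, we have $t_i\le u_i\cdot s_i+o(1)$.

If $d=1$, then $u_i=u_D$. Indeed, along the deletions leading to $D_i$, the number $S$ moves by $\tilde O(1)$ at each step while $|S|\ge\sqrt{\nu n}$.

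Under Condition 2, write $S=S_D$ and $S'=S_{D_i}$. Lemma 2(b) and (5) give $|S-S'|\le kq+o(\sqrt n)$. By (11) and (12),

$$|S|-|S'|=W(D)-t_i+o(k)\ge kq-o(\sqrt n).$$

Factoring a difference of squares, we obtain

$$|S|\,|S'|\,|u_D-u_i|^2=|S-S'|^2-(|S|-|S'|)^2\le2|S|\cdot o(\sqrt n).$$

As $|S'|\ge\sqrt{\nu n}$, it follows that $|u_i-u_D|=o(1)$.

*Step 3: the other points of $R$ contribute a nonnegative sum.* Let $\theta=\theta_n\downarrow0$ bound $|u_i-u_D|$ and the remainders in (11). Put $\gamma_i=n\,g_i(D)/(2|S_D|)$, and let $t=\min_{i\in R}t_i$ be attained at $j$. Then

$$l\in D_j\ \text{ and }\ u_j\cdot s_l\ge t+\theta\quad\Longrightarrow\quad l\in R, \tag{13}$$

because $(K_j\setminus j)\cup\{l\}$ overturns $D$.

Suppose $d=1$. Every $i\in R$ has $\gamma_i\ge t-2\theta$, so we are done if $t\ge1$. If $t<1$, then (13) and Lemma 2(a) give at least $c_0n-2k_n$ points of $R\setminus K$ with $\gamma_l\ge1$. All other points together contribute at least $-2\theta n$. The sum is positive.

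Under Condition 2, every $i\in R$ has

$$\gamma_i\ge t-2\theta-\theta|s_i|.$$

We are done if $t\ge2\theta(1+q)$. Otherwise $t=o(\sqrt{\log n})$.

Consider the unit ball centered at $(t+2)u_j$. Its probability under the law of $s_1$ is at least $c_1e^{-C_1t^2}$, with positive constants depending only on $d$ and $\sigma$. By (13), each $l\in D_j\setminus K$ with $s_l$ in this ball lies in $R$, and it has

$$\gamma_l\ge t+1-\theta(t+4)\ge1/2.$$

By Lemma 2(b), these points contribute at least

$$\tfrac12\big(c_1ne^{-C_1t^2}-n^{2/3}-2k_n\big). \tag{14}$$

The negative terms have total absolute value at most $\theta\sum_i(|s_i|+2-t/\theta)_+$. Write this sum as an integral of the counts $\#\{i:|s_i|>y\}$ over $y\le2q$. Lemma 2(b) and the normal tail bound show that the total is at most

$$C_2\theta n\,e^{-c_2t^2/\theta^2}+\theta(2q+2)n^{2/3} \tag{15}$$

for positive constants $c_2,C_2$. Since $\theta\to0$ and $ne^{-C_1t^2}=n^{1-o(1)}$, (14) exceeds (15). ∎

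**Proof of Theorem 1:**

We show by induction on $k\le k_n$ that $\delta_k(D)=I_{\{f(D)>k\}}$ whenever $|D|\ge n-k_n+k$. For $k=0$ this is the definition. For $k\ge1$ there are three cases.

If $f(D)<k$, then $\delta_{k-1}(D)=0$, so $\delta_k(D)=0$.

If $f(D)>k$, then $f(D\setminus i)>k-1$ for every $i$. All values of $\delta_{k-1}$ in (2) equal one, the sum is $G(D)>0$, and $\delta_k(D)=1$.

If $f(D)=k$, then $f(D\setminus i)\ge k-1$, with equality exactly when $i\in R$. The sum in (2) is $G(D)-\sum_{i\in R}g_i(D)$, which is nonpositive by Lemma 3. Hence $\delta_k(D)=0$. ∎

**Proof of Theorem 2:**

The left side equals $G(D)$ if $f(D)>1$, and is nonpositive by Lemma 3 if $f(D)=1$.

Let $f(D)=0$, and suppose that $J=\{i:G(D\setminus i)>0\}$ is nonempty. Put $t=-W(D)\ge0$, and define $\gamma_i$ and $\theta$ as above. By (11), each $i\in J$ has $\gamma_i\le-t+2\theta$. This settles the case $t\ge1$. If $t<1$, then $J$ contains every $l\in D$ with $u_D\cdot s_l\le-2$, so

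$$\sum_{i\in J}\gamma_i\le-(c_0n-k_n)+2\theta n<0.$$

The last assertion follows by induction: level $k$ coincides with $\delta_0$ on all sets of size at least $n-k_n+k$. ∎

**Proof of Theorem 3:**

Here $\eta=n^{-1/5}$. If $|\beta|>\eta$, all the rules concerned select $M_1$. The same holds if $|\beta|\le\eta$ and $|S_N|\ge n^{3/5}$, by (4) and (5), because $k$ deletions move $S$ by only $\tilde O(\sqrt n)$. We may therefore exclude these cases.

If $G(N)\le0$, then $\delta_k(N)=0$ and (4) gives $\sqrt n|\widehat\beta|\le\sqrt{2\nu}+o(1)$. If $G(N)>0$, then (4) gives

$$W(N)=n|\widehat\beta|-\sqrt{2\nu n}+o(\sqrt n). \tag{16}$$

For $d=1$, the direction stays fixed as long as the margin is positive. By (11), deleting the $k$ most favorable points exhausts the margin if $W(N)<T_k-o(\sqrt n)$. No deletion of at most $k$ points does so if $W(N)>T_k+o(\sqrt n)$. Since $T_k\ge0$, Theorem 1 and (16) prove part i.

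Under Condition 2, greedy deletions give $f(N)\le k$ if $W(N)<kq-o(\sqrt n)$. Conversely, (11) and Lemma 2(b) give $f(N)>k$ if $W(N)>kq+o(\sqrt n)$. As $\nu=d\sigma^2$, the procedure compares $\sqrt n|\widehat\beta|$, up to $o(1)$, with

$$\sqrt{2\nu}+kq/\sqrt n=\sigma\sqrt{d\lambda_n}+o(1).$$

Criterion (3) makes the same comparison up to $o(1)$, since $RSS_0-RSS_1=n|\widehat\beta|^2(1+\tilde O(\eta))$. Disagreement thus requires $\sqrt n\widehat\beta$ to lie in a deterministic spherical shell of width $o(1)$.

Given the design, $\sqrt n\widehat\beta$ is normal with covariance $\sigma^2(I+o(1))$. The standard normal measure of the $\epsilon$-neighborhood of the boundary of a convex set in $\mathbb R^d$ is at most $C_d\epsilon$ (Ball, 1993). The shell therefore has probability $o(1)$, uniformly in $\beta$. ∎

**Proof of Corollaries 4.1 and 4.2:**

Parts i and iii of Corollary 4.1 follow from Theorem 3(ii) with $\lambda_n=2$ and $\lambda_n=\log n$. For part ii, $(RSS_0-RSS_1)/\sigma^2$ converges to $\chi^2_d$ when $\beta=0$, and is of order $n$ for fixed $\beta\ne0$. Since $\lambda_n=O(\log n)$, consistency is equivalent to $\lambda_n\to\infty$.

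In Corollary 4.2, Condition 1 holds for each regressor. With $k=\lceil\sqrt n\rceil$ we have $T_k/\sqrt n\ge b_n\to\infty$ and $T_k/\sqrt n=\tilde O(1)$. The quantity $\sqrt n|\widehat\beta|$ is $O_p(1)$ for a zero coefficient and of order $\sqrt n$ for a nonzero one. Theorem 3(i) and a union bound complete the proof. ∎
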